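# The domination ratio of an average solution over non-Boolean alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a weighted constraint satisfaction problem with $n$ variables, each taking $q$ values, in which every constraint involves at most $r$ variables and not all assignments have the same weight. We prove that if $q\ge 10^6$, then at least a fraction $(q-1)/q^{r+1}$ of the assignments are strictly worse than the average. This holds for all $r$ and $n$, and is attained whenever $n>r$. For every $q\ge3$ the fraction is at least $q^{-r}/8$. Thus, for $q\ge 3$ and large $n$, the domination ratio guaranteed by matching the average is $q^{-r}$ up to an absolute constant factor. We also show that for $q\ge4$ every function of degree at most $r$ on $[q]^n$ satisfies the sharp inequality $\|f\|_2\le q^{r/2}\|f\|_1$.

**Keywords:** Domination analysis; Constraint satisfaction; Moment inequalities

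## 1 Introduction

An algorithm for an optimization problem has *domination ratio* at least $c$ if, on every instance, its output is at least as good as a fraction $c$ of the feasible solutions. It is often easy to find a solution that is at least as good as the average. We study how large a domination ratio this property guarantees.

Alon, Gutin and Krivelevich [1] proved that for the weighted Boolean Max-$r$-CSP problem it guarantees a ratio of at least $2^{-4/3-6r}$. They did so by bounding from below the probability that a nonconstant function of degree $r$ lies on a given side of its expectation. Hypercontractivity improves their bound to $e^{-2r}/4$ [10, Theorem 9.24]. The comparison of norms behind this estimate was sharpened by Eskenazis and Ivanisvili [3] and by Ivanisvili and Xie [6]. (Algorithms that do more than match the average can achieve more. For fixed $r$ and $\epsilon$, the generator of [9] gives ratio $1-\epsilon$ for Boolean variables in polynomial time.)

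For variables with $q\ge3$ values, the best general bound we know of comes from the optimal hypercontractive constants [11, 13] and equals
$$\tfrac14\,(q-1)^{-rq/(q-2)};$$
see [10, Section 10.3]. This is $8^{-r}/4$ for $q=3$ and $9^{-r}/4$ for $q=4$. For every fixed $q$ it is exponentially smaller than $q^{-r}$, the fraction of assignments that violate a single clause.

If $[q]^n$ contains an orthogonal array of strength $r$ with only $q^r$ rows, then averaging over its translates gives domination ratio $q^{-r}$. Arguments of this type appear in [4]. However, for $r\ge2$ and large $n$ there are no such arrays.

We show that $q^{-r}$ is nevertheless the right answer. Let $f$ be a nonconstant function of degree at most $r$ on $[q]^n$, with the uniform measure. The following hold for all $r\ge 1$ and all $n$.

- If $q\ge10^6$, then $\mathrm{Prob}(f>Ef)\ge (q-1)/q^{r+1}$. Equality is possible whenever $n>r$.
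- If $q\ge3$, then $\mathrm{Prob}(f>Ef)\ge q^{-r}/8$. No bound of the form $\Omega(q^{-r})$ holds for $q=2$.
- If $q\ge4$, then $\|f\|_2\le q^{r/2}\|f\|_1$. Equality is possible whenever $n\ge r$.
- If $q\ge10^6$ and $\mathrm{Prob}(f>Ef)=Kq^{-r}$ with $K\le\sqrt q/1000$, then one can fix $r$ variables so that $f>Ef$ with conditional probability at least $1-4K/(q-1)$.

The proof of the second statement also gives $3^{-r}/8$ in the Boolean setting of [1]. We do not claim that this last bound is optimal.

The main tool is a weighted $L_1$ inequality, proved by applying the maximum principle to a family of operators that is chosen one coordinate at a time. Analytic families of operators are classical in interpolation theory, and complex analysis is applied to low degree functions in [3]. The principle that a moment inequality should improve unless some subcube is responsible for its tightness is familiar from global hypercontractivity [7].

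Section 2 contains the definitions and the examples, and Section 3 the weighted inequality. Section 4 treats all $q\ge3$, and Section 5 gives the exact result for large $q$. Section 6 contains some remarks and open problems.

## 2 Constraint satisfaction problems

Let $\Omega$ be a finite set with a strictly positive probability measure $\pi$. We write $\pi$ also for the product measure on $\Omega^n$, and put $\|f\|_p=(E|f|^p)^{1/p}$ and $f_\pm=\max(\pm f,0)$. The set $[q]=\{1,\dots,q\}$ always carries the uniform measure. A real function on $\Omega^n$ has *degree at most $r$* if it is a sum of functions that depend on at most $r$ coordinates each. A *subcube of codimension $r$* is obtained by fixing $r$ coordinates.

An instance of Max-$r$-CSP over $[q]$ is a list of constraints with positive weights, each involving at most $r$ variables. The goal is to maximize the weight of the satisfied constraints. The objective function has degree at most $r$. Conversely, every function of degree at most $r$ is such an objective function up to an additive constant: shift each summand to make it nonnegative, and write it as a combination of indicators.

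The following examples show what one can hope to prove.

**Proposition 2.1** *Let $q\ge2$ and $n>r\ge1$.*

*(i) Some function $f$ of degree at most $r$ on $[q]^n$ satisfies $\mathrm{Prob}(f>Ef)=(q-1)/q^{r+1}$.*

*(ii) In some instance of Max-$r$-CSP, an assignment that is better than the average dominates at most a fraction $q^{-r}+q^{r-n}$ of the assignments.*

*(iii) If $r\ge2$, the method of conditional expectations, applied in the order $x_1,\dots,x_n$, has domination ratio at most $q^{1-r}+q^{r-1-n}$.*

**Proof:** For (i) take
$$f=\mathbf 1[x_1=\dots=x_{r-1}=1]\,\big(\mathbf 1[x_r=1]-\mathbf 1[x_{r+1}=1]\big).$$

For (ii), let $u(x)$ be the fraction of indices $i>r$ with $x_i=1$, and put $f=-\mathbf 1[x_1=\dots=x_r=1]-q^{-r}u$. The assignment $(2,1,\dots,1)$ has value $-q^{-r}>Ef$. Every assignment that it dominates has $x_1=\dots=x_r=1$ or $u=1$.

For (iii), put $k=n-r+1$ and
$$f=|\{i\le k:x_i\ne1\}|\cdot\big(q^{-r}-\mathbf 1[x_{k+1}=\dots=x_n=1]\big).$$
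The second factor has negative expectation. Hence the algorithm sets $x_1=\dots=x_k=1$ and obtains the value $0$, while $\mathrm{Prob}(f\le0)\le q^{-k}+q^{1-r}$. $\square$

## 3 A weighted inequality

**Lemma 3.1** *Let $0<\rho<1$ and put $\psi(s)=(s-1)/(1-\rho^2s)$. For $1\le i\le n$, let $\varphi_i:\Omega^n\to[0,1/\rho]$ depend only on $x_1,\dots,x_i$, and suppose that*
$$E(\psi(\varphi_i)\mid x_1,\dots,x_{i-1})\le0. \tag{1}$$
*Then every function $f$ of degree at most $r$ satisfies*
$$E(|f|\,\varphi_1\cdots\varphi_n)\le\rho^{-r}\|f\|_1 .$$

**Proof:** Put $t_i=\rho\psi(\varphi_i)$. Then $-\rho\le t_i\le1$ and
$$\varphi_i=\frac{1+t_i/\rho}{1+\rho t_i},$$
which increases with $t_i$. By moving $t_i$ towards $1$, separately for each prefix $x_1,\dots,x_{i-1}$, we may assume that its conditional expectation is exactly $0$. By multiplying all $t_i$ by $1-\epsilon$ and letting $\epsilon\to0$ at the end, we may also assume that $-\rho<t_i<1$.

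Consider first one function $t:\Omega\to(-\rho,1)$ with $Et=0$. Let $\kappa$ be the distribution $\kappa(v)=\pi(v)t_-(v)/Et_-$, or any distribution if $t\equiv0$. For complex $z\ne0$ define
$$\gamma_z(v)=(1+t(v)z)(1+t(v)/z),\qquad \beta_z=\rho+\rho^{-1}-z-z^{-1}.$$
Then $\gamma_\rho>0$ and $\gamma_z=\gamma_\rho-\beta_zt$. For $u,v\in\Omega$ put
$$P_z(u,v)=\big(\gamma_\rho(u)-\beta_zt_+(u)\big)\mathbf 1[u=v]+\beta_zt_+(u)\kappa(v),\qquad M_z(u,v)=\frac{P_z(u,v)}{(1+t(v)z)^2}.$$
Since $Et_+=Et_-$,
$$\sum_vP_z(u,v)=\gamma_\rho(u),\qquad \sum_u\pi(u)P_z(u,v)=\pi(v)\gamma_z(v). \tag{2}$$

The matrix $M_z$ has the following three properties.

(a) $M_\rho$ is diagonal, with entries $(1+t(u)/\rho)/(1+\rho t(u))$. This holds because $\beta_\rho=0$.

(b) If $|z|=1$, then $\sum_u\pi(u)|M_z(u,v)|=\pi(v)$. Indeed, in this case $\beta_z>0$ and $\gamma_z(v)=|1+t(v)z|^2$. The coefficient of $\mathbf 1[u=v]$ in $P_z$ is either $\gamma_z(u)$ or $\gamma_\rho(u)$. So $P_z$ is nonnegative, and the claim follows from (2).

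(c) The functions $zM_z(u,v)$ and $\sum_vM_z(u,v)$ extend holomorphically to a neighborhood of the closed unit disc. For the first, use $|t|<1$ and the fact that $P_z$ has at most a simple pole at $0$. By (2), the second equals
$$\gamma_\rho(u)+\sum_vP_z(u,v)\big((1+t(v)z)^{-2}-1\big),$$
and the last factor vanishes at $0$.

For $x\in\Omega^n$, let $M_z^{i,x}$ be the matrix constructed from $t=t_i(x_1,\dots,x_{i-1},\cdot)$. It depends on $x$ only through $x_1,\dots,x_{i-1}$. Define
$$G_x(z)=z^r\sum_{y\in\Omega^n}f(y)\prod_{i=1}^nM_z^{i,x}(x_i,y_i).$$
This function is holomorphic in a neighborhood of the closed disc. To see this we may assume, by linearity, that $f$ depends only on a set $J$ of at most $r$ coordinates. Each $i\notin J$ then contributes a row sum, which is holomorphic by (c). The poles contributed by the indices in $J$ are cancelled by $z^r$.

By (a), $G_x(\rho)=\rho^rf(x)\prod_i\varphi_i(x)$. For $|z|=1$,
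$$\sum_x\pi(x)|G_x(z)|\le\sum_y|f(y)|\sum_x\prod_{i=1}^n\pi(x_i)|M^{i,x}_z(x_i,y_i)|=\|f\|_1 .$$
Here we summed over $x_n$, then over $x_{n-1}$, and so on, using (b) each time. The maximum principle, applied to $\sum_x\pi(x)\,\mathrm{sign}(f(x))\,G_x(z)$ at $z=\rho$, completes the proof. $\square$

To apply the lemma we factor a density. Given $h\ge0$ with $Eh=1$, put
$$h_i=\frac{E(h\mid x_1,\dots,x_i)}{E(h\mid x_1,\dots,x_{i-1})},$$
with $h_i=1$ when the denominator vanishes. Then $h=h_1\cdots h_n$ and $E(h_i\mid x_1,\dots,x_{i-1})=1$. In particular, $h_i\le1/\min_v\pi(v)$.

**Corollary 3.2** *For every such $h$, every $L\ge4$ and every $f$ of degree at most $r$,*
$$E\Big(|f|\prod_{i=1}^n\min(h_i,L)^{1/2}\Big)\le L^{r/2}\|f\|_1 .$$

**Proof:** If $\rho\le1/2$ and $0\le s\le1/\rho$, then
$$\frac{s^2-1}{2(1-\rho^2)}-\psi(s)=\frac{(s-1)^2\,(1-\rho^2(s+2))}{2(1-\rho^2)(1-\rho^2s)}\ge0 . \tag{3}$$
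Take $\rho=L^{-1/2}$ and $\varphi_i=\min(h_i,L)^{1/2}$. The conditional expectation of $\varphi_i^2$ is at most $1$, so (3) gives (1). $\square$

## 4 Alphabets of size at least three

For $q=3$ we need the following case of the optimal hypercontractive inequality. It is not used in Section 5.

**Lemma 4.1 ([11, 13]; see [10, Theorem 10.18])** *Suppose that $\pi(v)\ge\lambda$ for all $v\in\Omega$, where $0<\lambda<1/2$, and put $b=((1-\lambda)/\lambda)^{1/3}$. If $0<\rho^2\le1/(b+b^{-1})$, then every $g:\Omega\to\mathbb R$ satisfies*
$$\|g\|_3^2\le(Eg)^2+\rho^{-2}\,\mathrm{Var}(g).$$

**Theorem 4.2** *Suppose that $\pi(v)\ge\lambda>0$ for all $v\in\Omega$, and let $f$ be a nonconstant function of degree at most $r$ on $\Omega^n$.*

*(i) If $\lambda\le1/4$, then $\|f\|_2\le\lambda^{-r/2}\|f\|_1$ and $\mathrm{Prob}(f>Ef)\ge\lambda^r/4$.*

*(ii) If $\lambda\le1/3$, then $\|f\|_{3/2}\le\lambda^{-r/3}\|f\|_1$ and $\mathrm{Prob}(f>Ef)\ge\lambda^r/8$.*

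On $[q]^n$, with $\lambda=1/q$, the indicator of a subcube of codimension $r$ gives equality in both norm inequalities. For constant functions these inequalities are trivial.

**Proof:** The norm inequality in (i) is Corollary 3.2 with $L=1/\lambda$ and $h=f^2/Ef^2$.

For (ii) put $\rho=\lambda^{1/3}$. Since $b^3\ge2$,
$$(b+b^{-1})^3\le(1+2^{-2/3})^3b^3\le\tfrac92b^3\le(1+b^3)^2=\lambda^{-2},$$
so Lemma 4.1 applies. Let $\varphi:\Omega\to[0,1/\rho]$ satisfy $E\varphi^3=1$, and put $g=1/(1-\rho^2\varphi)$. By Hölder's inequality and Lemma 4.1,
$$Eg=Eg^2-\rho^2E(\varphi g^2)\ge Eg^2-\rho^2\|g\|_3^2\ge(1-\rho^2)(Eg)^2 .$$
Hence $E\psi(\varphi)=\rho^{-2}\big((1-\rho^2)Eg-1\big)\le0$. We may therefore apply Lemma 3.1 with $\varphi_i=h_i^{1/3}$, where $h=|f|^{3/2}/E|f|^{3/2}$. This gives the norm inequality in (ii).

For the probability bounds we may assume that $Ef=0$. By Hölder's inequality,
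$$\tfrac12\|f\|_1=Ef_+\le\|f\|_p\,\mathrm{Prob}(f>0)^{1-1/p}.$$
Take $p=2$ for (i) and $p=3/2$ for (ii). $\square$

Part (i) also determines the best possible advantage over the average, measured in standard deviations. Estimates of this type for Boolean variables appear in [1, 5].

**Corollary 4.3** *Let $q\ge4$, and let $f$ have degree at most $r\ge1$ on $[q]^n$ and variance $\sigma^2$. Then $\max f\ge Ef+\sigma/\sqrt{q^r-1}$. Equality holds when $-f$ is the indicator of a subcube of codimension $r$.*

**Proof:** Put $a=\max f-Ef$. Applying (i) to the nonnegative function $\max f-f$ gives $a^2+\sigma^2\le q^ra^2$. $\square$

## 5 Large alphabets

In this section $q\ge10^6$ and $\theta=1/(q-1)$. For a function $g$ on $[q]^n$, let $\Delta_ig(x)$ be $g(x)$ minus the average of $g$ over the $q-1$ points that differ from $x$ exactly in coordinate $i$. These operators commute. Their product over $i\in J$ is
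$$\Delta_Jg(x)=\sum_{z}(-\theta)^{d(x,z)}g(z),$$
where $d$ is the Hamming distance and $z$ ranges over the points that agree with $x$ outside $J$.

The operator $\Delta_i$ annihilates functions that do not depend on $x_i$. So if $f$ has degree at most $r$, then fixing the coordinates in $J$ turns $\Delta_Jf$ into a function of degree at most $r-|J|$. In particular, if a subcube $C$ fixes a set $I$ of $r$ coordinates, then $\Delta_If$ is constant on $C$. Denote this constant by $c(C)$. For every $x\in C$,
$$|f(x)-c(C)|\le\theta\sum_{z:\ z=x\text{ outside }I}|f(z)| . \tag{4}$$

### 5.1 Finding a subcube

**Theorem 5.1** *Let $q\ge10^6$, and let $f\not\equiv0$ have degree at most $r$ on $[q]^n$, with $Ef=0$. Suppose that $\mathrm{Prob}(f>0)=Kq^{-r}$, where $K\le\sqrt q/1000$. Then some subcube $C$ of codimension $r$ satisfies*
$$c(C)\ge\frac{q^r\|f\|_1}{4K}\qquad\text{and}\qquad \mathrm{Prob}(f\le0\mid C)\le\frac{4K}{q-1}.$$

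**Proof:** Let $S=\{f>0\}$ and $h=q^rK^{-1}\mathbf 1_S$. Call $E(|f|\mathbf 1_A)/\|f\|_1$ the *mass* of a set $A$. The mass of $S$ is $1/2$.

Each prefix $x_1,\dots,x_{i-1}$ determines a distribution $p_i(v)=h_i(x_1,\dots,x_{i-1},v)/q$ on $[q]$. Put $\tau=5/\sqrt q$. Call $v$ *heavy* for this prefix if $p_i(v)>\tau$, and *light* otherwise. Let $\alpha_i$ be the total probability of the heavy values. A position $i$ of a point $x$ is called heavy or light according to the status of $x_i$. For $x\in S$ define
$$w(x)=\prod_{i\text{ heavy}}p_i(x_i)\prod_{i\text{ light}}(1-\alpha_i)>0.$$
We first discard two subsets of $S$ of small mass.

*Points with fewer than $r$ heavy positions.* Put $L=\tau q$. Since $h_i\le q$, each such point of $S$ satisfies
$$\prod_i\min(h_i,L)\ge\tau^{r-1}h=\frac{L^r}{K\tau}.$$
By Corollary 3.2, these points have mass at most $\sqrt{K\tau}<0.08$.

*Points with $w(x)\le16/q$.* We apply Lemma 3.1 with $\rho=q^{-1/2}$. Put $\varphi_i^2=q$ on the heavy values and $\varphi_i^2=h_i/\sqrt{1-\alpha_i}$ on the light ones, where $0/0=0$. In both cases $\varphi_i^2\le q$.

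To check (1), let $b$ be the number of heavy values, so that $b\le\alpha_i\sqrt q/5$. We have $\psi(\sqrt q)=\sqrt q$, and we use (3) for the light values. This gives
$$E(\psi(\varphi_i)\mid x_1,\dots,x_{i-1})\le\frac b{\sqrt q}+\frac{\sqrt{1-\alpha_i}-1+b/q}{2(1-1/q)} .$$
The first term is at most $\alpha_i/5$. The numerator of the second is at most $-\alpha_i/2+\alpha_i/10$, so the second term is at most $-\alpha_i/5$. Thus (1) holds.

On $S$ we have $\prod_i\varphi_i^2\ge h/\sqrt w$. By Lemma 3.1, the points of $S$ with $w\le16/q$ have mass at most $(4K/\sqrt q)^{1/2}<0.07$.

The remaining part $R$ of $S$ has mass at least $0.35$. For $x\in R$, let $I(x)$ consist of its first $r$ heavy positions, and let $C_x$ be the subcube through $x$ that fixes these positions.

We claim that for each $z\in[q]^n$, at most $q/16$ points $x\in R$ agree with $z$ outside $I(x)$. The argument is the usual proof of Kraft's inequality. Generate a random word from left to right. At step $i$, write each value $v$ that is heavy for the current prefix with probability $p_i(v)$, and with the remaining probability $1-\alpha_i$ write $z_i$. Every $x$ in question agrees with $z$ in its light positions, so it is generated with probability at least $w(x)>16/q$. This proves the claim.

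Summing (4) over $R$ and using the claim, we obtain
$$\sum_{x\in R}c(C_x)\ge\Big(0.35-\frac{\theta q}{16}\Big)q^n\|f\|_1\ge\frac14q^n\|f\|_1 .$$
As $|R|\le Kq^{n-r}$, some $C=C_x$ satisfies the first assertion.

Finally, sum (4) over the points of $C$ at which $f\le0$. Each left hand side is at least $c(C)$, and each $z$ occurs at most once on the right. The number of these points is therefore at most $\theta q^n\|f\|_1/c(C)\le4K\theta|C|$. $\square$

### 5.2 The exact bound

Theorem 5.1 already shows that $\mathrm{Prob}(f>Ef)\ge(1-4/(q-1))q^{-r}$ for nonconstant $f$. For the exact value we must show that nothing is gained by making $f$ very large on a tiny set outside the subcube. We use a one-sided inequality for functions of degree one. Its proof combines convexity with a spectral estimate, an idea used by Latała and Oleszkiewicz [8].

**Lemma 5.2** *Let $\ell$ have degree at most $1$ on $[q]^k$, where $q\ge 3$, and let $G\subseteq[q]^k$ have measure at least $3/4$. Then*
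$$\|\ell_+\|_2\le32\sqrt q\,E\ell_++6E(|\ell|\mid G).$$

**Proof:** Put $g=\ell_+$ and $t=E(|\ell|\mid G)$. Fix $y$, and choose $y'$ uniformly. Obtain $z,z'$ from $y,y'$ by exchanging each coordinate independently with probability $1/2$. Then $\ell(y)+\ell(y')=\ell(z)+\ell(z')$, so $g(y)\le g(z)+g(z')+|\ell(y')|$. Taking expectations conditioned on $y'\in G$ gives
$$g\le\tfrac83Tg+t,$$
where $T$ is the operator that resamples each coordinate with probability $1/2$.

The operator $T$ multiplies level $j$ of the orthogonal decomposition by $2^{-j}$ (see [10, Chapter 8]). If $g_1$ is the first level of $g$, then $\|Tg\|_2\le Eg+\frac12\|g_1\|_2+\frac14\|g\|_2$. Hence
$$\|g\|_2\le8Eg+4\|g_1\|_2+3t. \tag{5}$$

The function $g_1$ is a sum of independent variables $\xi_j$ of mean zero with $E\xi_j^4\le q(E\xi_j^2)^2$. Expanding the fourth power gives $\|g_1\|_4\le q^{1/4}\|g_1\|_2$. Also,
$$\|g_1\|_2^2=E(gg_1)\le\|g\|_{4/3}\|g_1\|_4\qquad\text{and}\qquad\|g\|_{4/3}^2\le Eg\cdot\|g\|_2 .$$
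Therefore
$$4\|g_1\|_2\le4q^{1/4}(Eg\cdot\|g\|_2)^{1/2}\le\tfrac12\|g\|_2+8\sqrt q\,Eg .$$
Substituting this in (5) gives $\|g\|_2\le(16+16\sqrt q)Eg+6t$. $\square$

**Theorem 5.3** *Let $q\ge10^6$. For all $r$ and $n$, every nonconstant function $f$ of degree at most $r$ on $[q]^n$ satisfies*
$$\mathrm{Prob}(f>Ef)\ge\frac{q-1}{q^{r+1}} .$$

**Proof:** Suppose that $f$ is a counterexample, with $Ef=0$. Theorem 5.1 applies with $K<1$ and supplies a subcube $C$. Let $I$ be the set of its fixed coordinates. Write points as $(x,y)$, where $x\in[q]^I$ and $y$ consists of the other coordinates, so that $C=\{x=a\}$. Put $d(x)=d(x,a)$ and
$$\langle g\rangle=q^rEg=E_y\sum_xg(x,y).$$
Scale $f$ so that $c(C)=1$. Then $\langle|f|\rangle\le4$, and
$$\sum_x(-\theta)^{d(x)}f(x,y)=1\quad\text{for every }y. \tag{6}$$

Let $G=\{y:f(a,y)>0\}$ and $\eta=\mathrm{Prob}(y\notin G)\le4\theta$. Let $A$ be the set of points outside $C$ at which $f$ is positive, and put $m=\langle\mathbf 1_A\rangle$. Our assumption says that $1-\eta+m<1-1/q$, that is,
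$$qm<q\eta-1. \tag{7}$$
By Theorem 4.2(i) and the Cauchy–Schwarz inequality,
$$\langle|g|\mathbf 1_A\rangle\le\sqrt m\,\langle|g|\rangle\quad\text{for every $g$ of degree at most } r. \tag{8}$$

Define
$$Z=\{(x,y):d(x)\ge2\}\cup\{(x,y):d(x)=1,\ y\in G\},$$
and put $Q=\langle f_+\mathbf 1_Z\rangle$ and $W=\langle|f|\mathbf 1_Z\rangle$. We will show both $Q>W/3$ and $Q\le W/3$.

*Step 1: the lower bound for $Q$.* Let $F(y)=\sum_xf(x,y)$, so that $EF=0$. By (6), for every $y$,
$$F(y)-1=\sum_{d(x)\ge1}\big(1-(-\theta)^{d(x)}\big)f(x,y),$$
$$F(y)+q-1=qf(a,y)+\sum_{d(x)\ge2}\big(1-(-\theta)^{d(x)-1}\big)f(x,y).$$
Use the first identity for $y\in G$. Use the second for $y\notin G$, where $f(a,y)\le0$. All coefficients inside the sums lie between $2/3$ and $4/3$. Averaging over $y$ and using (7), we get
$$0\le qm<q\eta-1\le\tfrac43Q-\tfrac23(W-Q).$$
Thus $Q>W/3$. Moreover, $Q\le\langle|f|\mathbf 1_A\rangle\le4\sqrt m$ by (8). So $qm<\frac{16}3\sqrt m$, and
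$$\sqrt m\le 6/q. \tag{9}$$

*Step 2: an approximation of $f$.* For $i\in I$ and $v\in[q]$, let $a^{i,v}$ be obtained from $a$ by replacing $a_i$ with $v$. Put
$$\ell_i(v,y)=\Delta_{I\setminus\{i\}}f(a^{i,v},y).$$
This function has degree at most $1$ in $(v,y)$. Hence
$$f_0(x,y)=\sum_{i\in I}\mathbf 1[x_j=a_j\text{ for all }j\in I\setminus\{i\}]\,\ell_i(x_i,y)-(r-1)\mathbf 1[x=a]$$
has degree at most $r$, and so does $f_1=f-f_0$. We estimate $f_1$ according to the value of $d(x)$.

If $d(x)\ge2$, then $f_0=0$. These points contribute at most $W$ to $\langle|f_1|\rangle$.

If $x=a^{i,v}$ with $v\ne a_i$, then $f_0(x,y)=\ell_i(v,y)$, and
$$f_1(x,y)=-\sum_{z:\ z_i=v,\ d(z)\ge2}(-\theta)^{d(z)-1}f(z,y).$$
Each $z$ occurs for $d(z)$ pairs $(i,v)$, and $d\,\theta^{d-1}\le1$ for $d\ge2$. Therefore
$$\langle|f_1|\mathbf 1[d(x)=1]\rangle\le W. \tag{10}$$

Finally, $\ell_i(a_i,y)-\theta\sum_{v\ne a_i}\ell_i(v,y)=c(C)=1$ for each $i$. Summing over $i$ shows that $f_0$ also satisfies (6). It follows that $|f_1(a,y)|\le\theta\sum_{x\ne a}|f_1(x,y)|$, so $C$ contributes at most $2\theta W$. Altogether,
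$$\langle|f_1|\rangle\le3W. \tag{11}$$

*Step 3: the upper bound for $Q$.* Put
$$U=\langle(f_0)_+\mathbf 1[d(x)=1]\rangle,\qquad V=\langle(f_0)_+\mathbf 1_A\rangle .$$
Only points with $d(x)=1$ contribute to $V$. If $d(x)=1$ and $(x,y)\notin A$, then $f\le0$ at this point, and so $(f_0)_+\le|f_1|$ there. By (10), $U\le V+W$.

Since $\mathrm{Prob}(G)\ge3/4$, inequality (10) and the definition of $W$ also give
$$\sum_{d(x)=1}E\big(|f_0(x,\cdot)|\ \big|\ G\big)\le\tfrac43(W+W)\le3W.$$

For each $x$ with $d(x)=1$, the function $f_0(x,\cdot)$ has degree at most $1$, and the set $\{y:(x,y)\in A\}$ has measure at most $m$. By the Cauchy–Schwarz inequality, Lemma 5.2 and (9),
$$V\le\sqrt m\sum_{d(x)=1}\|f_0(x,\cdot)_+\|_2\le\frac6q\big(32\sqrt q\,U+18W\big)\le\frac{V+W}5 ,$$
where the last step uses $q\ge10^6$. Hence $V\le W/4$. By (8), (9) and (11),
$$Q\le\langle f\mathbf 1_A\rangle\le V+\langle|f_1|\mathbf 1_A\rangle\le\frac W4+\frac{18W}q\le\frac W3 .$$
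This contradicts Step 1. $\square$

By Proposition 2.1(i), Theorem 5.3 is best possible for every $n>r$. Applying Theorems 4.2 and 5.3 to the negative of the objective function, and recalling Proposition 2.1(ii), we obtain the following.

**Theorem 5.4** *Every algorithm for weighted Max-$r$-CSP over $[q]$ that always returns an assignment of at least average weight has domination ratio at least $q^{-r}/8$ if $q\ge3$, and at least $(1-1/q)q^{-r}$ if $q\ge10^6$. This applies to the method of conditional expectations, which takes linear time for fixed $q$ and $r$. For $n>r$, no ratio larger than $q^{-r}+q^{r-n}$ holds for all such algorithms.*

## 6 Concluding remarks

### 6.1 Sample spaces that avoid a given set

Call a distribution on $[q]^n$ *$r$-wise uniform* if every $r$ coordinates are independent and uniform. The support of such a distribution meets every subcube of codimension $r$. For $q\ge3$, no set much smaller than such a subcube has this property. The proof uses the standard duality between these distributions and low degree functions, as in [2].

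**Proposition 6.1** *Let $n\ge r\ge 1$ and $S\subseteq[q]^n$. Suppose that either $q\ge3$ and $|S|<q^{n-r}/8$, or $q\ge10^6$ and $|S|<(1-1/q)q^{n-r}$. Then some $r$-wise uniform distribution is supported outside $S$.*

**Proof:** Map each point to the vector of indicators of all subcubes of codimension $r$. If there is no such distribution, then the expectation of this vector lies outside the convex hull of the images of the points not in $S$. A separating hyperplane gives a function $f$ of degree at most $r$ with $f<Ef$ outside $S$. Then $f$ is nonconstant and $\{f>Ef\}\subseteq S$, contradicting Theorem 4.2 or Theorem 5.3. $\square$

### 6.2 The assumption $q\ge3$

A classical polynomial from the theory of Gaussian quadrature shows that there is no bound $\Omega(2^{-r})$ for $q=2$. Let $H_k$ be the Hermite polynomial of degree $k$ for a standard normal variable $Y$. Its largest zero is $\xi=(2-o(1))\sqrt k$ (see [12]).

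The polynomial $P(t)=H_k(t)^2/(t-\xi)$ has degree $r=2k-1$ and is positive exactly for $t>\xi$. By orthogonality, $EP(Y)=0$. Put $f=P((x_1+\dots+x_n)/\sqrt n)$ on $\{-1,1\}^n$. As $n\to\infty$ we have $Ef\to0$, and by the central limit theorem
$$\mathrm{Prob}(f>Ef)\to\mathrm{Prob}(Y>\xi)\le e^{-\xi^2/2}=e^{-(1-o(1))r},$$
where $o(1)$ refers to $r\to\infty$.

### 6.3 Open problems

- The threshold $10^6$ in Theorem 5.3 comes from crude estimates. Does the theorem hold for every $q\ge3$?
- For $q\ge3$, $r\ge2$ and large $n$, the domination ratio of the method of conditional expectations lies between $q^{-r}/8$ and $q^{1-r}+o(1)$. Is it always at least an absolute constant times $q^{1-r}$?

## References

[1] N. Alon, G. Gutin and M. Krivelevich, Algorithms with large domination ratio, J. Algorithms 50 (2004), 118–131.

[2] P. Austrin and J. Håstad, Randomly supported independence and resistance, SIAM J. Comput. 40 (2011), 1–27.

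[3] A. Eskenazis and P. Ivanisvili, Polynomial inequalities on the Hamming cube, Probab. Theory Related Fields 178 (2020), 235–287.

[4] G. Gutin and A. Yeo, Polynomial approximation algorithms for the TSP and the QAP with a factorial domination number, Discrete Appl. Math. 119 (2002), 107–116.

[5] J. Håstad and S. Venkatesh, On the advantage over a random assignment, Proc. STOC 2002, 43–52.

[6] P. Ivanisvili and X. Xie, Grokability in five inequalities, arXiv:2605.05193, 2026.

[7] P. Keevash, N. Lifshitz, E. Long and D. Minzer, Hypercontractivity for global functions and sharp thresholds, J. Amer. Math. Soc. 37 (2024), 245–279.

[8] R. Latała and K. Oleszkiewicz, On the best constant in the Khinchin–Kahane inequality, Studia Math. 109 (1994), 101–104.

[9] R. Meka and D. Zuckerman, Pseudorandom generators for polynomial threshold functions, SIAM J. Comput. 42 (2013), 1275–1301.

[10] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

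[11] K. Oleszkiewicz, On a nonsymmetric version of the Khinchine–Kahane inequality, in: *Stochastic Inequalities and Applications*, Progr. Probab. 56, Birkhäuser, 2003, 157–168.

[12] G. Szegő, *Orthogonal Polynomials*, 4th edition, Amer. Math. Soc., 1975.

[13] P. Wolff, Hypercontractivity of simple random variables, Studia Math. 180 (2007), 219–236.
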